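\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Eo}{\mathcal{E}^{\mathrm{opt}}}
\newcommand{\Eb}{\mathcal{E}^{\mathrm{BP}}}

\begin{document}

\title{Projection Constants and the Worst-Case Accuracy of Distributed Static State Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurate a distributed static state estimator can be after $k$ iterations, in networks with pairwise linear measurements, sub-states of dimension at most $n$ and arbitrary degrees. The error of a node is its worst-case distance from the maximum likelihood (ML) estimate when all normalized ML sub-states have size at most one. We take the root mean square of these errors over the nodes. If joint measurements supply at most a fraction $\gamma$ of the information at each node, we show that the optimal error over the worst networks is $\min\{1,\gamma\lambda_n\}^k$, up to a factor $\sqrt{\pi/2}$. Here $\lambda_n$ is the maximal projection constant of $n$-dimensional normed spaces. Gaussian Belief Propagation (BP) attains this rate when $\gamma\lambda_n<1$. When $\gamma\lambda_n\ge1$, which for planar states means $\gamma\ge3/4$, no local estimator has a better guarantee than the zero estimate. The lower bounds hold for arbitrarily large cycle-free depth, and for an arbitrarily small constant $\eta$ in the dominance assumption of Marelli, Sui, Fu and Sun. Under that assumption alone, with $n\ge2$ and $\eta\le1/4$, the worst-case error of BP grows at a rate between $\lambda_n$ and $\lambda_n+(\lambda_n-1)\eta$. The upper value is exact for $n=2,3,7,23$ along a sequence of values of $\eta$ tending to zero.
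\end{abstract}

\section{Introduction}

In a large-scale system, such as a power grid or a sensor network, each node usually wants only its own sub-state. This sub-state is typically a short vector, for example a voltage and a phase, or a position in the plane. The node estimates it by exchanging messages with its neighbours, and it has to stop long before information has crossed the network. It therefore needs a guarantee on its error after a given number of iterations.

Gaussian Belief Propagation (BP) is a standard algorithm for this task. We first review what is known about it.

For scalar sub-states, convergence holds under diagonal dominance \cite{WF}, and more generally under walk-summability or convex decomposability \cite{MJW,MVR}. Yang, Zhang and Fu \cite{YZF} showed that connected scalar networks with pairwise measurements and at least one self measurement satisfy such a condition. They also bounded the convergence rate.

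For vector sub-states, convergence was characterized by a spectral radius in \cite{Du}, and a preconditioned form of walk-summability was shown to be sufficient in \cite{Kamper}. Block forms of walk-summability are compared with a weaker cone condition in \cite{Watanabe}. These conditions are tested on a given network as a whole. The entries of the inverse of a well-conditioned sparse matrix decay exponentially \cite{DMS}, but this controls the error at a node only if the number of distant nodes grows slowly enough.

The two works closest to ours relate accuracy to the \emph{cycle-free depth} $d$ of a node. Sui, Marelli, Fu and Lu \cite[Theorem~17]{Sui} obtained exponential accuracy in $d$, with a rate that contains the maximum degree and must be assumed smaller than one. Marelli, Sui, Fu and Sun \cite{MSFS} assumed instead that no link carries more than $\eta<1$ times the remaining information at a node. They bounded the squared error by $\kappa\eta^d$ \cite[Theorem~5]{MSFS}, where $\kappa$ adds up the sizes of the states over all links that leave the cycle-free region.

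These results leave three questions open. Firstly, $\kappa$ can grow exponentially with $d$, so the true rate for bounded states is not identified. Secondly, neither bound is uniform in the degrees. Finally, neither is accompanied by a lower bound, for BP or for other algorithms.

In this paper we address these questions for the worst-case error over bounded states. Our upper bounds are for the root mean square of this error over the nodes, and our lower bounds hold at every node. The answers involve a constant from Banach space theory, the maximal projection constant $\lambda_n$, where $n$ bounds the dimension of the sub-states. Its first values are $\lambda_1=1$, $\lambda_2=4/3$ and $\lambda_3=(1+\sqrt5)/2$. Let $\gamma$ bound the share of information that a node receives from joint measurements. Our contributions are as follows.
\begin{enumerate}
\item The best guarantee that any estimator can give after $k$ iterations is $\min\{1,\gamma\lambda_n\}^k$, up to a factor $\sqrt{\pi/2}$, whatever the value of $\eta$. BP has this optimal rate when $\gamma\lambda_n<1$ (Corollary~\ref{cor:main}).
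\item Under the assumption of \cite{MSFS} alone, with $n\ge2$ and $\eta\le1/4$, the error of BP is at most $9(\lambda_n+(\lambda_n-1)\eta)^k$ on every network. This rate is exact for $n=2,3,7,23$ and $\eta=2/((n+1)s-2)$ with $s$ an integer. No value of $\eta$ brings the rate below $\lambda_n$ (Theorem~\ref{thm:eta}).
\end{enumerate}
Thus, for vector sub-states, a small $\eta$ and a large cycle-free depth do not by themselves give accuracy, even on networks where BP converges. For planar states, a uniform guarantee tending to zero exists exactly when the guaranteed share of the self measurements exceeds one quarter.

Section~\ref{sec:pre} recalls projection constants, and Section~\ref{sec:form} formulates the problem. Sections~\ref{sec:up} and~\ref{sec:low} give the matching upper and lower bounds. Section~\ref{sec:eta} treats the assumption of \cite{MSFS} on its own. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. The longer proofs of lemmas are in the Appendix.

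\section{Preliminary for Projection Constants}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|M|$ for the entrywise absolute value of $M$. Inequalities between symmetric matrices refer to the semidefinite order, unless they are said to be entrywise. Define
\begin{equation}\label{eq:lambda}
\lambda_n=\sup\big\{\,\big\|\,|U^TU|\,\big\| :\ m\ge n,\ U\in\mathbb{R}^{n\times m},\ UU^T=I\,\big\}.
\end{equation}
By a formula of Chalmers and Lewicki (\cite{CL09}, see also \cite[Theorem~1.1]{DL}), $\lambda_n$ is the maximal absolute projection constant of real $n$-dimensional normed spaces. We use \eqref{eq:lambda} and the following known facts.

The projection constant of Euclidean space is $2\Gamma(\frac n2+1)/(\sqrt\pi\,\Gamma(\frac{n+1}2))$ \cite{Grunbaum,Rutovitz}. Together with $\|U^TU\|_F=\sqrt n$, this gives $\lambda_1=1$ and
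\begin{equation}\label{eq:size}
\sqrt{2n/\pi}\le\lambda_n\le\sqrt n .
\end{equation}
The value $\lambda_2=4/3$ was conjectured by Gr\"unbaum \cite{Grunbaum} and proved in \cite{CL10}. Moreover, $\lambda_3=(1+\sqrt5)/2$, $\lambda_7=5/2$ and $\lambda_{23}=14/3$ \cite[Theorem~2.4]{DL}. In these four dimensions the supremum is attained by an equiangular tight frame with $m=n(n+1)/2$ columns $u_a$, which satisfy
\begin{equation}\label{eq:etf}
\|u_a\|^2=\frac{2}{n+1},\qquad \sum_{b=1}^m|u_a^Tu_b|=\lambda_n\qquad\text{for all }a .
\end{equation}

\begin{lem}\label{lem:gram}
If $V$ has at most $n$ rows and $VV^T\le\gamma I$ with $\gamma>0$, then $\|\,|V^TV|\,\|\le\gamma\lambda_n$. In particular, $\lambda_n$ is non-decreasing in $n$.
\end{lem}
\begin{proof}
Add zero rows so that $V$ has $n$ rows, and let $U=\gamma^{-1/2}[\,V\ \ (\gamma I-VV^T)^{1/2}]$. Then $UU^T=I$, and $|V^TV|$ is a submatrix of $\gamma|U^TU|$.
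\end{proof}

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{MSFS}. A finite simple graph $\mathcal G$ has $N$ nodes. Node $i$ has the neighbour set $\Nb_i$ and an unknown sub-state $x_i\in\mathbb R^{n_i}$. The self and joint measurements are
\[
z_i=C_ix_i+v_i,\qquad z_{i,j}=z_{j,i}=C_{i,j}x_i+C_{j,i}x_j+v_{i,j},
\]
with independent zero-mean Gaussian noises of covariances $R_i>0$ and $R_{i,j}>0$. Let $H_{i,j}=C_{i,j}^TR_{i,j}^{-1}C_{i,j}$. The ML estimate solves $Jx^{ML}=b$, where
\begin{gather*}
J_{i,i}=C_i^TR_i^{-1}C_i+\sum_{j\in\Nb_i}H_{i,j},\qquad J_{i,j}=C_{i,j}^TR_{i,j}^{-1}C_{j,i}\quad(j\in\Nb_i),\\
b_i=C_i^TR_i^{-1}z_i+\sum_{j\in\Nb_i}C_{i,j}^TR_{i,j}^{-1}z_{i,j},
\end{gather*}
and the other blocks of $J$ vanish. The cycle-free depth $d_i$ is the largest $d$ for which the nodes within $d$ hops of $i$ induce an acyclic graph.

\begin{ass}\label{as:eta}
For a constant $0<\eta<1$, $H_{i,j}\le\eta(J_{i,i}-H_{i,j})$ for all $i$ and $j\in\Nb_i$.
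\end{ass}
\begin{ass}\label{as:gamma}
For a constant $0<\gamma\le1$, $\sum_{j\in\Nb_i}H_{i,j}\le\gamma J_{i,i}$ for all $i$.
\end{ass}

Assumption~\ref{as:eta} is the assumption of \cite{MSFS}. Assumption~\ref{as:gamma} always holds with $\gamma=1$. We denote by $\mathcal C(n,\eta,\gamma)$ the class of networks that satisfy both assumptions and have $J>0$ and all $n_i\le n$. The degrees, the number of nodes and the dimensions of the measurements are unrestricted.

As in \cite[Theorem~5]{MSFS}, errors at node $i$ are measured in the norm given by $J_{i,i}$, and we use the same norm for the sub-states. To simplify the notation, we whiten the measurements and replace $x_i$ by $J_{i,i}^{1/2}x_i$. From now on,
\begin{equation}\label{eq:norm}
R_i=I,\quad R_{i,j}=I,\quad J_{i,i}=I,\quad J_{i,j}=C_{i,j}^TC_{j,i},\quad H_{i,j}\le\frac{\eta}{1+\eta}I,\quad\sum_{j\in\Nb_i}H_{i,j}\le\gamma I .
\end{equation}
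The estimator of \cite{MSFS} commutes with these changes of coordinates. It is restated as Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{The BP estimator of \cite{MSFS}, with whitened measurements}\label{alg}
Start from $\alpha_{i,j\to i}(0)=C_{i,j}^Tz_{i,j}$ and $Q_{i,j\to i}(0)=H_{i,j}$. For $k=1,2,\ldots$, node $i$ computes
\[
\alpha_i(k)=C_i^Tz_i+\sum_{j\in\Nb_i}\alpha_{i,j\to i}(k-1),\quad Q_i(k)=C_i^TC_i+\sum_{j\in\Nb_i}Q_{i,j\to i}(k-1),\quad \hat x_i(k)=Q_i^{-1}(k)\alpha_i(k).
\]
For each $j\in\Nb_i$, it forms $\alpha=\alpha_i(k)-\alpha_{i,j\to i}(k-1)$, $Q=Q_i(k)-Q_{i,j\to i}(k-1)$ and $R=I+C_{i,j}Q^{-1}C_{i,j}^T$, and sends
\[
\alpha_{i,j\to j}(k)=C_{j,i}^TR^{-1}(z_{i,j}-C_{i,j}Q^{-1}\alpha),\qquad Q_{i,j\to j}(k)=C_{j,i}^TR^{-1}C_{j,i}.
\]
\end{algorithm}

We call an estimator \emph{$k$-local} if its output $\hat x_i$ at node $i$ uses only the measurements $z_j$ and $z_{j,w}$ with $j$ at most $k-1$ hops from $i$. It may be nonlinear, and it may depend on the whole graph and on all the matrices. Iteration $k$ of Algorithm~\ref{alg} is $k$-local. For a given estimator, define
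\begin{equation}\label{eq:E}
E_i=\sup_z\Big\{\|\hat x_i-x_i^{ML}\| :\ \max_j\|x_j^{ML}\|\le1\Big\},\qquad \bar E=\Big(\frac1N\sum_{i=1}^NE_i^2\Big)^{1/2}.
\end{equation}
Our goal is to determine
\[
\Eb_k(n,\eta,\gamma)=\sup_{\mathcal C(n,\eta,\gamma)}\big(\bar E\text{ for }\hat x(k)\big),\qquad
\Eo_k(n,\eta,\gamma)=\sup_{\mathcal C(n,\eta,\gamma)}\ \inf_{k\text{-local estimators}}\bar E .
\]

\begin{rem}
In \eqref{eq:E}, the worst case is taken separately for each node, so $E_i$ is the guarantee available to node $i$. All but a fraction $t^{-2}$ of the nodes have $E_i\le t\bar E$. For Algorithm~\ref{alg}, exceptional nodes cannot be excluded. Consider a scalar star with centre $i$ and a large number $m$ of leaves, with $C_{i,j}^2=\gamma/m$ and $C_{j,i}^2=\theta=\min\{\gamma,\eta/(1+\eta)\}$. Already at $k=1$, it has $E_i=\sum_{j\in\Nb_i}|J_{i,j}|=\sqrt{\gamma\theta m}$.
\end{rem}

\section{Accuracy Analysis: Upper Bounds}\label{sec:up}

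We first describe the error $\Delta x_i(k)=\hat x_i(k)-x_i^{ML}$. Let $\beta=1/(1-\eta)$. Starting from $G_{i\to j}(0)=0$ and $e_{i\to j}(0)=x_i^{ML}$, define
\begin{align}
G_{i\to j}(k)&=\Big(I-\sum_{w\in\Nb_i\setminus j}J_{i,w}G_{w\to i}(k-1)J_{w,i}\Big)^{-1},\label{eq:G}\\
e_{i\to j}(k)&=-G_{i\to j}(k)\sum_{w\in\Nb_i\setminus j}J_{i,w}e_{w\to i}(k-1).\label{eq:e}
\end{align}

Let $\mathcal T_i(k)$ be the computation tree of depth $k$ rooted at $i$ \cite{WF}. Its vertices are the non-backtracking walks from $i$ of length at most $k$, and each of them inherits the data of its end node. For $k\le d_i$, it is simply the ball of radius $k$ around $i$. We call a family of vectors $(y_p)$ on $\mathcal T_i(k)$ \emph{harmonic} if
\begin{equation}\label{eq:harm}
y_p=-\sum_{q\text{ adjacent to }p}J_{p,q}y_q\qquad\text{at every vertex $p$ of depth less than }k .
\end{equation}
The next lemma restates Lemmas~1, 2, 8 and~9 of \cite{MSFS} in the form that we need, for all $k$.

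\begin{lem}\label{lem:rec}
For a network in $\mathcal C(n,\eta,\gamma)$ and $k\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $I\le G_{i\to j}(k)\le G_{i\to j}(k+1)\le\beta I$ and $C_{i,j}G_{i\to j}(k)C_{i,j}^T\le\eta I$. This part does not require $J>0$.
\item[(b)] $Q_i(k)=I-\sum_{w\in\Nb_i}J_{i,w}G_{w\to i}(k-1)J_{w,i}\ge\beta^{-1}I$, and
\begin{equation}\label{eq:err}
\Delta x_i(k)=Q_i^{-1}(k)\sum_{w\in\Nb_i}J_{i,w}e_{w\to i}(k-1).
\end{equation}
\item[(c)] Exactly one harmonic family on $\mathcal T_i(k)$ agrees with $x^{ML}$ at depth $k$. Its value at the root is $-\Delta x_i(k)$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

The error is thus a linear function of $x^{ML}$. Since $x^{ML}$ is unbiased, $E_i$ is also the largest bias of $\hat x_i(k)$ over true states with $\max_j\|x_j\|\le1$.

We bound this error by absolute walk-sums, following the approach of \cite{MJW}. For $L\ge1$, let
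\[
W_i(L)=\max_{\|u\|=1}\ \sum_{p}\|u^TJ_{p_0,p_1}J_{p_1,p_2}\cdots J_{p_{L-1},p_L}\|,
\]
where $p$ runs over all walks of length $L$ in $\mathcal G$ with $p_0=i$. A \emph{port} of node $i$ is a triple $(i,j,a)$, where $j\in\Nb_i$ and $a$ indexes a component of $z_{i,j}$.

\begin{lem}\label{lem:walk}
For a network in $\mathcal C(n,\eta,\gamma)$, $\big(N^{-1}\sum_iW_i(L)^2\big)^{1/2}\le\sqrt{\pi/2}\,(\gamma\lambda_n)^L$.
\end{lem}
\begin{proof}
Let $c_{ija}^T$ be row $a$ of $C_{i,j}$. Then $J_{i,j}=\sum_ac_{ija}c_{jia}^T$ and $\sum_{j,a}c_{ija}c_{ija}^T\le\gamma I$. We define three objects indexed by the ports. The permutation matrix $K$ exchanges $(i,j,a)$ and $(j,i,a)$. The matrix $P$ is block diagonal, and its block at node $i$ has entries $|c_{ija}^Tc_{iwb}|$. The vector $\ell$ has entries $\|c_{ija}\|$. Lemma~\ref{lem:gram} gives $\|P\|\le\gamma\lambda_n$, and taking traces gives $\|\ell\|^2\le\gamma nN$.

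Let $y=K(PK)^{L-1}\ell$. Expanding each factor $J_{p_{l-1},p_l}$ into its rank-one terms yields
\[
W_i(L)\le\max_{\|u\|=1}\sum_{j,a}|u^Tc_{ija}|\,y_{ija}\le\sqrt\gamma\,\Big(\sum_{j,a}y_{ija}^2\Big)^{1/2}.
\]
The root mean square of $W_i(L)$ is therefore at most $\gamma\sqrt n\,(\gamma\lambda_n)^{L-1}$. The claim follows from \eqref{eq:size}.
\end{proof}

\begin{thm}\label{thm:up}
Consider any network in $\mathcal C(n,\eta,\gamma)$ and any $k\ge1$. The $k$-local Jacobi estimate $\sum_{L=0}^{k-1}(I-J)^Lb$ has $\bar E\le\sqrt{\pi/2}\,(\gamma\lambda_n)^k$. If $\gamma\lambda_n<1$, then iteration $k$ of Algorithm~\ref{alg} has
\[
\bar E\le\frac{\sqrt{\pi/2}}{1-\gamma\lambda_n}(\gamma\lambda_n)^k .
\]
\end{thm}
\begin{proof}
The Jacobi error is $-(I-J)^kx^{ML}$, and $I-J$ has zero diagonal blocks. Hence $E_i\le W_i(k)$, and Lemma~\ref{lem:walk} applies.

For Algorithm~\ref{alg}, take the family $y$ of Lemma~\ref{lem:rec}(c). Starting at the root, substitute \eqref{eq:harm} into itself $L$ times, leaving the terms at depth $k$ unchanged. This writes the root value as a sum over two kinds of walks in $\mathcal T_i(k)$. Those of the first kind end on their first visit to depth $k$, and have length between $k$ and $L$. Those of the second kind have length $L$ and never reach depth $k$.

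Distinct walks from the root project to distinct walks in $\mathcal G$. So the second kind contributes at most $W_i(L)\max_p\|y_p\|$ in norm, which tends to zero by Lemma~\ref{lem:walk}. It follows that $E_i\le\sum_{L\ge k}W_i(L)$. Minkowski's inequality and Lemma~\ref{lem:walk} complete the proof.
\end{proof}

\section{Accuracy Analysis: Lower Bounds}\label{sec:low}

In this section we show that no estimator improves on the rate $\gamma\lambda_n$ when it is below one, and that no decay is possible otherwise. We use networks of relative measurements, as in sensor localization.

Fix $U=[u_1\ \cdots\ u_m]\in\mathbb R^{n\times m}$ with $UU^T=I$, positive integers $s$ and $d$ with $\Delta=sm\ge3$, and $0<\gamma<1$. By the Erd\H{o}s--Sachs theorem \cite{ES}, there is a $\Delta$-regular graph with girth at least $2d+2$ and at most $4\Delta^{2d}$ nodes. Let $\mathcal G$ be its bipartite double cover. It has at most $8\Delta^{2d}$ nodes, and $d_i\ge d$ for all $i$.

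By K\"onig's theorem, the edges of $\mathcal G$ split into $\Delta$ perfect matchings. Hence we can give the edges types $a\in\{1,\ldots,m\}$ so that every node meets exactly $s$ edges of each type. Orient the edges arbitrarily and set
\begin{equation}\label{eq:frame}
z_i=\sqrt{1-\gamma}\,x_i+v_i,\qquad z_{i,j}=\sqrt{\gamma/s}\;u_a^T(x_i-x_j)+v_{i,j}\quad\text{on an edge of type }a,
\end{equation}
with identity noise covariances. We call this a \emph{frame network}. It has $J\ge(1-\gamma)I$, $J_{i,i}=I$, $J_{i,j}=-(\gamma/s)u_au_a^T$ and $\sum_jH_{i,j}=\gamma I$.

\begin{lem}\label{lem:conv}
For $s\ge3$, a frame network belongs to $\mathcal C(n,\frac1{s-1},\gamma)$. If also $\gamma(1+\frac{\sqrt n}{s-2})<1$, then $\hat x(k)\to x^{ML}$ for all measurements.
\end{lem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The next lemma is the key to the lower bounds. Its proof measures the sub-states in a norm whose unit ball is a zonotope generated by the frame. Zonotopes of equiangular frames also appear in Kobos's description of spaces with maximal projection constant \cite{Kobos}.

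\begin{lem}\label{lem:zon}
Let $0<\gamma<1$ and $0<\nu<\gamma\lambda_n$. There are $U$ and $s_0$ such that, in every frame network built from $U$ and $\gamma$ with $s\ge s_0$, every tree $\mathcal T_i(k)$ carries a harmonic family with $\|y_{\mathrm{root}}\|=1$ and $\|y_p\|\le\nu^{-l}$ at each vertex $p$ of depth $l$.
\end{lem}
\begin{proof}
Choose $U$ with $\lambda=\|\,|U^TU|\,\|>\nu/\gamma$. Let $t\ne0$ be an entrywise non-negative vector with $|U^TU|\,t=\lambda t$, and put
\[
Z=\Big\{\sum_a\theta_at_au_a:\ |\theta_a|\le1\Big\}.
\]
This set is convex and symmetric. Since $\max_{y\in Z}u_a^Ty=\sum_b|u_a^Tu_b|t_b=\lambda t_a$, we have
\begin{equation}\label{eq:Z}
\{u_a^Ty:\ y\in Z\}=[-\lambda t_a,\lambda t_a].
\end{equation}
In particular, $Z\ne\{0\}$. Scale $t$ so that the largest norm of a point of $Z$ is one, and place such a point at the root. Choose $s_0$ so that
\begin{equation}\label{eq:s0}
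\nu+\gamma\lambda\nu^2/s\le\gamma\lambda(1-1/s)\qquad\text{for all }s\ge s_0 .
\end{equation}

We extend the family outwards, keeping $y_p\in\nu^{-l}Z$ at depth $l$. Let $p$ have depth $l<k$. Equation \eqref{eq:harm} reads $y_p=(\gamma/s)\sum_qu_{a(q)}u_{a(q)}^Ty_q$, where $a(q)$ is the type of the edge from $p$ to $q$. By \eqref{eq:Z}, the term of the parent, if there is one, lies in $(\gamma\lambda/s)\nu^{1-l}Z$. The children must therefore supply a vector in $\nu^{-l-1}(\nu+\gamma\lambda\nu^2/s)Z$. By \eqref{eq:s0}, this vector can be written as
\[
\nu^{-l-1}\,\frac{\gamma(s-1)}{s}\sum_a\lambda\theta_at_au_a,\qquad|\theta_a|\le1 .
\]
Use \eqref{eq:Z} to find $\zeta_a\in Z$ with $u_a^T\zeta_a=\lambda\theta_at_a$. For each $a$, assign $\nu^{-l-1}\zeta_a$ to $s-1$ children of type $a$. Assign zero to the remaining children. Then \eqref{eq:harm} holds at $p$, and the values of the children lie in $\nu^{-l-1}Z$.
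\end{proof}

\begin{thm}\label{thm:low}
Let $n\ge1$, $0<\eta<1$, $0<\gamma\le1$ and $0<\nu<\gamma\lambda_n$. There is a degree $\Delta$ with the following property. For every $d\ge1$, the class $\mathcal C(n,\eta,\gamma)$ contains a $\Delta$-regular network with at most $8\Delta^{2d}$ nodes and all $d_i\ge d$, on which Algorithm~\ref{alg} converges to $x^{ML}$, and on which, at every node $i$ and for every $1\le k\le d$:
\begin{enumerate}
\item[(a)] iteration $k$ of Algorithm~\ref{alg} has $E_i\ge\nu^k$;
\item[(b)] every $k$-local estimator has $E_i\ge\min\{1,\nu\}^k$.
\end{enumerate}
\end{thm}
\begin{proof}
Decreasing $\gamma$ slightly if necessary, we may assume $\gamma<1$. Take $U$ from Lemma~\ref{lem:zon}. Fix $s\ge s_0$ so large that $1/(s-1)\le\eta$ and both conditions of Lemma~\ref{lem:conv} hold. Consider the resulting frame network. Any vector $x$ is the ML estimate for the measurements
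\begin{equation}\label{eq:data}
z_{j,w}=0,\qquad z_j=(1-\gamma)^{-1/2}(Jx)_j .
\end{equation}
Since $k\le d$, the family $y$ of Lemma~\ref{lem:zon} is defined on the ball of radius $k$ around $i$ in $\mathcal G$.

For (a), let $x=\nu^ky$ at distance $k$ from $i$, and $x=0$ elsewhere. Then $\max_j\|x_j\|\le1$, and Lemma~\ref{lem:rec}(c) gives $\|\Delta x_i(k)\|=\nu^k$.

For (b), let $x=\min\{1,\nu\}^ky$ on the whole ball, and $x=0$ elsewhere. Again $\max_j\|x_j\|\le1$. As $y$ is harmonic, $(Jx)_j=0$ within $k-1$ hops of $i$. Thus all the measurements \eqref{eq:data} available to node $i$ vanish, both for $x$ and for $-x$. The estimator returns the same vector in the two cases, so one of its two errors is at least $\|x_i\|=\min\{1,\nu\}^k$.
\end{proof}

We let $\nu\uparrow\gamma\lambda_n$ in Theorem~\ref{thm:low}, and note that the zero estimate has $E_i=1$. Together with Theorem~\ref{thm:up}, this gives our first main result.

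\begin{cor}\label{cor:main}
For all $n\ge1$, $k\ge1$, $0<\eta<1$ and $0<\gamma\le1$,
\[
\min\{1,\gamma\lambda_n\}^k\le\Eo_k(n,\eta,\gamma)\le\min\big\{1,\sqrt{\pi/2}\,(\gamma\lambda_n)^k\big\},\qquad \Eb_k(n,\eta,\gamma)\ge(\gamma\lambda_n)^k .
\]
If $\gamma\lambda_n<1$, then also $\Eb_k(n,\eta,\gamma)\le\sqrt{\pi/2}\,(\gamma\lambda_n)^k/(1-\gamma\lambda_n)$. The same bounds hold if the class is restricted to networks whose cycle-free depths exceed any given number.
\end{cor}

\begin{rem}
Fix a target $\bar E\le\varepsilon$ with $0<\varepsilon<1$. For $\gamma<1/\lambda_n$, the number of iterations needed is bounded independently of the network. For fixed $1/\lambda_n<\gamma<1$, its worst-case order is $\log N$. Indeed, Theorem~\ref{thm:low} with $\nu=1$ gives bounded-degree networks that need more than $\log(N/8)/(2\log\Delta)$ iterations. Conversely, $J-I=C^TKC$, where $C$ maps $x$ to $(c_{ija}^Tx_i)$ and $\|C\|^2\le\gamma$. So the Jacobi estimate always has $E_i\le\gamma^k\sqrt N$.
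\end{rem}

\begin{rem}
The lower bounds do not rely on large measurements or on ill-conditioning. The data \eqref{eq:data} satisfy $\|z_j\|\le(1+\sqrt n)/\sqrt{1-\gamma}$, and the condition number of $J$ is at most $(1+\gamma)/(1-\gamma)$. At the planar threshold $\gamma=3/4$, the latter bound equals $7$.
\end{rem}

\section{Accuracy Analysis under Assumption~\ref{as:eta} Alone}\label{sec:eta}

We now set $\gamma=1$, which is the setting of \cite{MSFS}. For $n\ge2$, Corollary~\ref{cor:main} shows that the error of Algorithm~\ref{alg} can grow exponentially, and our aim is to find the exponent. The walk-sums of Section~\ref{sec:up} may diverge here, so we work with \eqref{eq:e} directly.

By Lemma~\ref{lem:rec}, the limits $G_{i\to j}=\lim_kG_{i\to j}(k)$ and $Q_i=\lim_kQ_i(k)$ exist. Let $\delta_k=\max_{i,j}\|G_{i\to j}-G_{i\to j}(k)\|$ and
\[
\Lambda=\lambda_n+(\lambda_n-1)\eta .
\]
We need two lemmas. The first is a variant of \cite[Lemma~3]{MSFS} with explicit constants.

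\begin{lem}\label{lem:delta}
For a network in $\mathcal C(n,\eta,1)$ with $\eta\le1/4$, $\sum_{k\ge1}\delta_k\le15/29$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:delta}.
\end{proof}

The second splits each joint measurement into scalar channels that serve both directions of the edge.

\begin{lem}\label{lem:edge}
Consider a network in $\mathcal C(n,\eta,1)$ with $n\ge2$ and $\eta\le1/4$. There are vectors $f_{ija}\in\mathbb R^{n_i}$ and numbers $\sigma_{ija}=\sigma_{jia}>0$, indexed by the ports, such that
\begin{equation}\label{eq:dec}
J_{j,i}G_{i\to j}=\sum_a\sigma_{ija}f_{jia}f_{ija}^TQ_i^{-1},\qquad\sum_{j,a}f_{ija}f_{ija}^T\le Q_i\le I .
\end{equation}
Moreover, the numbers $\psi_{ija}=f_{ija}^TQ_i^{-1}f_{ija}$ satisfy
\begin{equation}\label{eq:key}
0\le\psi_{ija}\le\eta,\qquad\sigma_{ija}\sqrt{(\lambda_n-\psi_{ija})(\lambda_n-\psi_{jia})}\le\Lambda .
\end{equation}
\end{lem}
\begin{proof}
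See Appendix~\ref{app:edge}.
\end{proof}

\begin{thm}\label{thm:eta}
Let $n\ge2$, $0<\eta\le1/4$ and $k\ge1$. Then
\begin{equation}\label{eq:eta1}
\lambda_n^k\le\Eb_k(n,\eta,1)\le9\Lambda^k .
\end{equation}
If in addition $n\in\{2,3,7,23\}$ and $\eta=2/((n+1)s-2)$ for a positive integer $s$, then
\begin{equation}\label{eq:eta2}
\lambda_n\Lambda^{k-1}\le\Eb_k(n,\eta,1)\le9\Lambda^k .
\end{equation}
Both lower bounds are approached at every node of networks with arbitrarily large cycle-free depth.
\end{thm}
\begin{proof}
The lower bound in \eqref{eq:eta1} follows from Theorem~\ref{thm:low}.

\emph{Upper bound.} Define $\epsilon_{ija}(l)=f_{ija}^TQ_i^{-1}G_{i\to j}^{-1}e_{i\to j}(l)$. By \eqref{eq:dec},
\begin{equation}\label{eq:Je}
J_{j,i}e_{i\to j}(l)=\sum_a\sigma_{ija}f_{jia}\epsilon_{ija}(l).
\end{equation}
For $l\ge1$, the recursion \eqref{eq:e} becomes
\[
\epsilon_{ija}(l)=-\sum_{w\in\Nb_i\setminus j}\sum_bf_{ija}^T\big(Q_i^{-1}+F_{i,j}(l)\big)f_{iwb}\,\sigma_{iwb}\,\epsilon_{wib}(l-1),
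\]
where $F_{i,j}(l)=Q_i^{-1}G_{i\to j}^{-1}(G_{i\to j}(l)-G_{i\to j})$ has norm at most $\beta\delta_l$.

Let $M$ and $M'(l)$ be block diagonal matrices indexed by the ports. Their entries at $((i,j,a),(i,w,b))$ are $|f_{ija}^TQ_i^{-1}f_{iwb}|$ and $|f_{ija}^TF_{i,j}(l)f_{iwb}|$, respectively, if $w\ne j$, and zero if $w=j$. Put $M(l)=M+M'(l)$, and define $S$ by $(Sy)_{ija}=\sigma_{ija}y_{jia}$. Then $|\epsilon(l)|\le M(l)S|\epsilon(l-1)|$ entrywise.

If $\max_j\|x_j^{ML}\|\le1$, then $|\epsilon_{ija}(0)|\le\beta\|f_{ija}\|$. This majorant does not depend on $x^{ML}$, and its norm is at most $\beta\sqrt{nN}$. By \eqref{eq:err}, \eqref{eq:dec} and \eqref{eq:Je}, $\|\Delta x_i(k)\|$ is at most $\beta$ times the norm of the block of $S|\epsilon(k-1)|$ at node $i$. Hence
\begin{equation}\label{eq:prod}
\bar E\le\beta^2\sqrt n\,\|SM(k-1)S\cdots M(1)S\| .
\end{equation}

Let $\Phi=\mathrm{diag}(\lambda_n-\psi_{ija})$. By \eqref{eq:key}, $\|\Phi^{1/2}S\Phi^{1/2}\|\le\Lambda$. Since $\lambda_n\ge4/3$ and $\psi_{ija}\le1/4$, \eqref{eq:size} gives
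\[
\sqrt n\,\|\Phi^{-1}\|\le\tfrac{16}{13}\sqrt{\pi/2}<1.55 .
\]
The block of $M+\mathrm{diag}(\psi_{ija})$ at node $i$ is entrywise at most $|V^TV|$, where $V$ has the columns $Q_i^{-1/2}f_{ija}$ and satisfies $VV^T\le I$. By Lemma~\ref{lem:gram}, $y^TMy\le y^T\Phi y$ for all entrywise non-negative $y$. As $M$ is symmetric and entrywise non-negative, the Perron--Frobenius theorem gives $\|\Phi^{-1/2}M\Phi^{-1/2}\|\le1$.

By \eqref{eq:dec}, each block of $M'(l)$ has Frobenius norm at most $\beta\delta_l\sqrt n$. Since $\beta\le4/3$, we get $\|\Phi^{-1/2}M(l)\Phi^{-1/2}\|\le1+2.07\delta_l$. Inserting these bounds into \eqref{eq:prod} and using Lemma~\ref{lem:delta},
\[
\bar E\le\tfrac{16}{9}\cdot1.55\cdot e^{2.07\cdot15/29}\,\Lambda^k\le9\Lambda^k .
\]

\emph{Lower bound in \eqref{eq:eta2}.} Take the frame network built from the frame \eqref{eq:etf}, with the given $s$ and any $d\ge k$. Put $c_a=u_a/\sqrt s$ and $\theta=\|c_a\|^2=\eta/(1+\eta)$. For every $\gamma<1$, this network belongs to $\mathcal C(n,\eta,1)$. By Lemma~\ref{lem:rec}(a), the linear map from $x^{ML}$ to $\Delta x_i(k)$ defined by \eqref{eq:G}, \eqref{eq:e} and \eqref{eq:err} is continuous in $\gamma$ up to $\gamma=1$. It therefore suffices to evaluate this map at $\gamma=1$, where $J_{i,j}=-c_ac_a^T$.

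Suppose that $c_a^TG_{i\to j}(l-1)c_a=\omega_{l-1}$ on every edge, where $a$ is the type of the edge. This holds for $l=1$ with $\omega_0=0$. Then $G_{i\to j}^{-1}(l)=I-\omega_{l-1}(I-c_ac_a^T)$, and by induction
\[
G_{i\to j}(l)c_a=\frac{\omega_l}{\theta}c_a,\qquad\omega_l=\frac{\eta}{1+\eta-\omega_{l-1}}=\frac{\eta(1-\eta^l)}{1-\eta^{l+1}} .
\]
Also $Q_i(k)=(1-\omega_{k-1})I$ and $\omega_1\cdots\omega_{k-1}=\eta^{k-1}(1-\omega_{k-1})$. Unrolling \eqref{eq:e} in \eqref{eq:err} gives
\begin{equation}\label{eq:exact}
\Delta x_i(k)=-(1+\eta)^{k-1}\sum_pc_{a_1}(c_{a_1}^Tc_{a_2})\cdots(c_{a_{k-1}}^Tc_{a_k})\,c_{a_k}^Tx^{ML}_{p_k}.
\end{equation}
Here $p$ runs over the non-backtracking walks of length $k$ from $i$, and $a_1,\ldots,a_k$ are the types of the edges of $p$.

These walks have distinct end nodes. So we can choose $x_{p_k}^{ML}=\pm c_{a_k}/\sqrt\theta$ in such a way that every term of \eqref{eq:exact} has a non-negative component along the unit vector $c_1/\sqrt\theta$. By \eqref{eq:etf}, for fixed $a$ the sum of $|c_a^Tc_b|$ over the edges at a node, with $b$ the type of the edge, is $\lambda_n$. It is $\lambda_n-\theta$ if one edge of type $a$ is left out. The total component is thus $\lambda_n[(1+\eta)(\lambda_n-\theta)]^{k-1}=\lambda_n\Lambda^{k-1}$.
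\end{proof}

\begin{rem}\label{rem:kappa}
With our iteration count,\footnote{In Algorithm~\ref{alg}, the links between distances $d$ and $d+1$ from $i$ first enter $\hat x_i(d+1)$. This estimate carries the index $d$ in \cite[Theorem~5]{MSFS}.} the proof of \cite[Theorem~5]{MSFS} gives $\|\Delta x_i(k)\|^2\le\kappa\eta^{k-1}$ for $k\le d_i+1$. In \eqref{eq:exact}, $\kappa=\sum_p(c_{a_k}^Tx_{p_k}^{ML})^2$. The sum of $(c_a^Tc_b)^2$ over the other edges at a node is $\theta-\theta^2$. By the equality case of the Cauchy--Schwarz inequality, the largest value of $\|\Delta x_i(k)\|^2/\kappa$ is $[(1+\eta)^2(\theta-\theta^2)]^{k-1}=\eta^{k-1}$. For these values of $\eta$, neither the rate nor the constant in that inequality can be improved.
\end{rem}

\section{Example}\label{sec:ex}

Consider localization in the plane, with each relative measurement taken along one of three directions that are $60^\circ$ apart. Let every node have four links in each direction. This is the frame network with $n=2$, $s=4$ and degree $12$. It satisfies Assumption~\ref{as:eta} with $\eta=1/5$, so $\Lambda=(4+\eta)/3=7/5$.

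The table below evaluates our formulas in the limit $\gamma\to1$, for cycle-free depth at least $k$. The unit boundary states are those chosen after \eqref{eq:exact}, for which $\kappa=2\cdot11^{k-1}$.

\begin{center}
\begin{tabular}{l|cccc}
 & $k=1$ & $k=5$ & $k=10$ & $k=20$\\\hline
decaying factor $\eta^{(k-1)/2}$ & $1$ & $0.04$ & $7.2\cdot10^{-4}$ & $2.3\cdot10^{-7}$\\
lower bound $\lambda_2\Lambda^{k-1}$ on the error & $1.33$ & $5.12$ & $27.5$ & $797$\\
upper bound $(\kappa\eta^{k-1})^{1/2}$ of \cite{MSFS} & $1.41$ & $6.84$ & $49.1$ & $2532$
\end{tabular}
\end{center}

The growth of $\kappa$ thus reflects a real growth of the error. Adding more links in each direction sends $\eta$ to zero, but it lowers the rate only to $4/3$. If instead the self measurements supply half of the information at each node, Theorem~\ref{thm:up} gives $\bar E\le3.8\,(2/3)^k$ for Algorithm~\ref{alg} on every network in $\mathcal C(2,\eta,1/2)$.

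\section{Conclusion}\label{sec:con}

We have studied the worst-case error for bounded states, averaged in mean square over the nodes. The optimal rate of local estimation is $\min\{1,\gamma\lambda_n\}$, and Gaussian BP attains it whenever it is less than one. Neither a smaller $\eta$ nor a larger cycle-free depth changes this rate. Under Assumption~\ref{as:eta} alone, with $n\ge2$ and $\eta\le1/4$, the worst-case error of BP grows at a rate between $\lambda_n$ and $\lambda_n+(\lambda_n-1)\eta$, and the upper value is exact for the pairs $(n,\eta)$ in \eqref{eq:eta2}. We have not determined the exact exponent of BP for the other pairs, or for $1/\lambda_n\le\gamma<1$.

\appendices

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

(a) Suppose that $0\le C_{w,i}G_{w\to i}(k-1)C_{w,i}^T\le\eta I$ on all edges, which holds for $k=1$. Then
\begin{equation}\label{eq:loss}
0\le J_{i,w}G_{w\to i}(k-1)J_{w,i}\le\eta H_{i,w}.
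\end{equation}
Since $\sum_{w\ne j}H_{i,w}\le I-H_{i,j}$, the matrix inverted in \eqref{eq:G} lies between $H_{i,j}+(1-\eta)(I-H_{i,j})$ and $I$. The lower bound is at least $(1-\eta)I$, so $I\le G_{i\to j}(k)\le\beta I$. By Assumption~\ref{as:eta}, it is also at least $H_{i,j}/\eta$, which gives $\|C_{i,j}G_{i\to j}^{1/2}(k)\|^2\le\eta$. This completes the induction. Monotonicity follows from $G_{i\to j}(1)\ge G_{i\to j}(0)$, because the map in \eqref{eq:G} preserves the order. We have also shown that $G_{i\to j}^{-1}(k)-H_{i,j}>0$.

(b) Write $x=x^{ML}$ and $m_{i\to j}(k)=x_i+G_{i\to j}(k)J_{i,j}x_j-e_{i\to j}(k)$. We claim that
\begin{equation}\label{eq:msg}
Q_{i,j\to j}(k)=H_{j,i}-J_{j,i}G_{i\to j}(k)J_{i,j},\qquad\alpha_{i,j\to j}(k)=C_{j,i}^Tz_{i,j}-J_{j,i}m_{i\to j}(k).
\end{equation}
This holds for $k=0$. Assume it for $k-1$, and abbreviate $G=G_{i\to j}(k)$. In Algorithm~\ref{alg} we then have $Q=G^{-1}-H_{i,j}>0$. Using $b=Jx$,
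\[
\alpha+C_{i,j}^Tz_{i,j}=b_i-\sum_{w\in\Nb_i\setminus j}J_{i,w}m_{w\to i}(k-1)=G^{-1}x_i+J_{i,j}x_j+\sum_{w\in\Nb_i\setminus j}J_{i,w}e_{w\to i}(k-1)=G^{-1}m_{i\to j}(k).
\]
The matrix inversion lemma gives $R^{-1}=I-C_{i,j}GC_{i,j}^T$ and $R^{-1}C_{i,j}Q^{-1}=C_{i,j}G$. These identities yield \eqref{eq:msg} for $k$.

Summing \eqref{eq:msg} over the messages that enter node $i$ gives the formula for $Q_i(k)$, and also $\alpha_i(k)=Q_i(k)x_i+\sum_wJ_{i,w}e_{w\to i}(k-1)$. This proves \eqref{eq:err}. The bound on $Q_i(k)$ follows from \eqref{eq:loss}.

(c) We eliminate the unknowns from depth $k$ towards the root. By \eqref{eq:G} and \eqref{eq:e}, the boundary condition and the equations \eqref{eq:harm} at the non-root vertices are together equivalent to
\[
y_p=e_{p\to q}(k-l)-G_{p\to q}(k-l)J_{p,q}y_q
\]
for every vertex $p$ of depth $l\ge1$ with parent $q$. The equation at the root then becomes $Q_i(k)y_{\mathrm{root}}=-\sum_wJ_{i,w}e_{w\to i}(k-1)$. By (b), its unique solution is $-\Delta x_i(k)$.

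\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

Since $\|u_a\|\le1$, we have $H_{i,j}\le I/s$. This is Assumption~\ref{as:eta} with $\eta=1/(s-1)$. Lemma~\ref{lem:rec}(a) then gives $\|G_{i\to j}(k)-I\|\le1/(s-2)$ for $k\ge1$.

The joint measurements are scalar. Write $C_{i,j}=c_{ij}^T$ and $\epsilon_{ij}(k)=c_{ij}^Te_{i\to j}(k)$. By \eqref{eq:e},
\[
\epsilon_{ij}(k)=-\sum_{w\in\Nb_i\setminus j}\big[c_{ij}^Tc_{iw}+c_{ij}^T(G_{i\to j}(k)-I)c_{iw}\big]\epsilon_{wi}(k-1).
\]
For fixed $i$, the first terms in the bracket form a Gram matrix minus its diagonal. Both of these lie between $0$ and $\gamma I$, so their difference has norm at most $\gamma$. Since $\sum_wc_{iw}c_{iw}^T=\gamma I$, the second terms form a matrix of Frobenius norm at most $\gamma\sqrt n/(s-2)$. Thus $\|\epsilon(k)\|\le\gamma(1+\frac{\sqrt n}{s-2})\|\epsilon(k-1)\|$, and $\epsilon(k)\to0$. By \eqref{eq:err}, $\Delta x_i(k)=Q_i^{-1}(k)\sum_wc_{iw}\epsilon_{wi}(k-1)\to0$.

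\section{Proof of Lemma~\ref{lem:delta}}\label{app:delta}

Since $G_{i\to j}(1)=I$, we have $\delta_1\le\beta-1\le1/3$. By \eqref{eq:norm}, $\|C_{w,i}\|^2\le1/5$. For $k\ge2$, it follows that
\[
0\le G_{i\to j}^{-1}(k)-G_{i\to j}^{-1}=\sum_{w\in\Nb_i\setminus j}C_{i,w}^TC_{w,i}\big(G_{w\to i}-G_{w\to i}(k-1)\big)C_{w,i}^TC_{i,w}\le\tfrac15\delta_{k-1}I .
\]
Multiplying by $G_{i\to j}$ on the left and by $G_{i\to j}(k)$ on the right gives $\delta_k\le\beta^2\delta_{k-1}/5\le\frac{16}{45}\delta_{k-1}$. The sum is therefore at most $\frac13\cdot\frac{45}{29}=\frac{15}{29}$.

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

We write $A[y]=y^TAy$. Fix an edge $(i,j)$, and let
\[
B=(I-C_{i,j}G_{i\to j}C_{i,j}^T)^{-1},\qquad B'=(I-C_{j,i}G_{j\to i}C_{j,i}^T)^{-1},\qquad\Sigma=B+B'-I .
\]
By Lemma~\ref{lem:rec}(a), $B$ and $B'$ lie between $I$ and $\beta I$. Hence $B\le\Sigma\le\beta B$ and $B'\le\Sigma\le\beta B'$.

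\emph{Step 1: the decomposition.} Since $Q_i=G_{i\to j}^{-1}-C_{i,j}^T(I-B'^{-1})C_{i,j}$, we have
\begin{equation}\label{eq:CG}
C_{i,j}G_{i\to j}=\big[I-(I-B^{-1})(I-B'^{-1})\big]C_{i,j}Q_i^{-1}=B^{-1}\Sigma B'^{-1}C_{i,j}Q_i^{-1}.
\end{equation}
Take a singular value decomposition of $B^{-1/2}\Sigma B'^{-1/2}$, with singular values $\sigma_a$, left singular vectors $B^{1/2}\zeta_a$ and right singular vectors $B'^{1/2}\xi_a$. Then
\begin{gather}
B^{-1}\Sigma B'^{-1}=\sum_a\sigma_a\zeta_a\xi_a^T,\qquad\sum_a\xi_a\xi_a^T=B'^{-1},\qquad\sum_a\zeta_a\zeta_a^T=B^{-1},\nonumber\\
\Sigma\xi_a=\sigma_aB\zeta_a,\qquad\Sigma\zeta_a=\sigma_aB'\xi_a,\qquad B'[\xi_a]=B[\zeta_a]=1.\label{eq:svd}
\end{gather}
Set $f_{ija}=C_{i,j}^T\xi_a$, $f_{jia}=C_{j,i}^T\zeta_a$ and $\sigma_{ija}=\sigma_{jia}=\sigma_a$. The construction is symmetric in $i$ and $j$, so \eqref{eq:CG} gives the first part of \eqref{eq:dec} in both directions. Also,
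\[
\sum_af_{ija}f_{ija}^T=C_{i,j}^TB'^{-1}C_{i,j}=H_{i,j}-J_{i,j}G_{j\to i}J_{j,i}.
\]
Summing over $j$ and using Lemma~\ref{lem:rec}(b) gives the second part.

\emph{Step 2: the numbers $\psi$.} Fix $a$ and drop it from the notation, writing $\psi=\psi_{ija}$ and $\psi'=\psi_{jia}$. Multiplying \eqref{eq:CG} by $C_{i,j}^T$ on the right gives
\[
C_{i,j}Q_i^{-1}C_{i,j}^T=B'\Sigma^{-1}(B-I)=B'-B'\Sigma^{-1}B' .
\]
By \eqref{eq:svd} and symmetry,
\begin{equation}\label{eq:psi}
1-\psi=\Sigma^{-1}[B'\xi]=\Sigma[\zeta]/\sigma^2,\qquad1-\psi'=\Sigma[\xi]/\sigma^2 .
\end{equation}
From $\Sigma\le\beta B'$ we get $1-\psi\ge1/\beta$, that is, $\psi\le\eta$. From $\psi\ge0$ and $\Sigma[\zeta]\ge B[\zeta]=1$ we get $\sigma\ge1$.

\emph{Step 3: the second inequality in \eqref{eq:key}.} Let
\[
r=\tfrac12(\xi+\zeta),\qquad q=\tfrac12(\xi-\zeta),\qquad g=\Sigma[q]/\sigma,\qquad h=(B+B')[q],\qquad c=1+\eta .
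\]
Then $\sigma=\zeta^T\Sigma\xi=\Sigma[r]-\sigma g$ and $\frac12(\Sigma[\xi]+\Sigma[\zeta])=\sigma(1+2g)$. By \eqref{eq:psi} and the inequality of arithmetic and geometric means,
\[
\sigma\sqrt{(\lambda_n-\psi)(\lambda_n-\psi')}\le(\lambda_n-1)\sigma+1+2g .
\]
Since $\Lambda=(\lambda_n-1)c+1$ and $\lambda_n-1\ge1/3$, it suffices to prove that
\begin{equation}\label{eq:goal}
c-\sigma\ge6g .
\end{equation}

Subtracting the first two equations in \eqref{eq:svd} gives $2\Sigma q=\sigma\big((B-B')r-(B+B')q\big)$. Therefore
\begin{equation}\label{eq:cross}
q^T(B-B')r=2g+h .
\end{equation}
Adding the two normalizations in \eqref{eq:svd} and using \eqref{eq:cross} gives $2=(B+B')[r]-4g-h$.

Let $D=\beta I-B$ and $D'=\beta I-B'$. Both lie between $0$ and $I/3$, and $\frac c2(B+B')-\Sigma=(D+D')/(2\beta)$. Combining these identities,
\begin{equation}\label{eq:gap}
c-\sigma=\frac{(D+D')[r]}{2\beta}-\frac c2h-(2c-\sigma)g\ \ge\ \frac38(D+D')[r]-\frac58h-\frac32g ,
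\end{equation}
where we used $\beta\le4/3$, $c\le5/4$ and $\sigma\ge1$.

If $q=0$, then $g=h=0$ and \eqref{eq:goal} follows. Otherwise $h\ge2\|q\|^2>0$, and \eqref{eq:cross} gives
\[
(2g+h)^2\le\|q\|^2\|(D'-D)r\|^2\le h\big(\|Dr\|^2+\|D'r\|^2\big)\le\frac h3(D+D')[r].
\]
Substituting this into \eqref{eq:gap},
\[
c-\sigma\ge\frac{9(2g+h)^2}{8h}-\frac58h-\frac32g=6g+\frac{(3g-h)^2}{2h}\ge6g .
\]
This proves \eqref{eq:goal}, and hence the lemma.

\end{document}
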